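# RowNorm or All Pairs: The Size of Convex Trust Regions for the Language-Model Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Hilbert's projective distance turns steepest descent for a language-model head into linear minimization under a bound on the diameter of the $V$ update rows in $\mathbb R^d$. The exact convex program has size $O(V^2d)$. Shrinking its trust region to a common ball gives RowNorm, which has size $O(Vd)$ and keeps a $1/\sqrt2$ fraction of the optimal decrease. We ask what it costs to keep a fixed fraction $\alpha>1/\sqrt2$ with any convex trust region, allowing arbitrary auxiliary variables and arbitrary low-dimensional convex constraints. If the program is symmetric under relabeling of the tokens, we prove that its size is at least $V^{2-o(1)}d$. Any symmetric improvement on RowNorm is therefore essentially as large as the exact program. Without symmetry, the size is at least $V^{\gamma(\alpha)-o(1)}d$, for an explicit exponent that rises from $1$ at $\alpha=1/\sqrt2$ to $2$ at $\alpha=1$. This bound already holds for random gradients, and on those gradients we match it with a linear program. Semidefinite programs need $V^{\gamma(\alpha)-o(1)}$ matrix entries. The results are unconditional and hold for $\log V\ll d\le V$.

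## 1 Introduction

The language-model head (LM head) is the matrix $U\in\mathbb R^{V\times d}$ that turns a hidden state $h$ into the token distribution $\operatorname{softmax}(Uh)$. Optimizers in the style of Muon choose a convex trust region for each parameter block and minimize the linearized loss over it (Jordan et al., 2024; Pethick et al., 2025). Somasundaram et al. (2026a) derive such a region for the LM head. They show that the largest change in log odds that an update $S$ with rows $s_i^\top$ can cause on a unit hidden state is its row diameter
$$D(S)=\max_{i<j}\|s_i-s_j\|_2 .$$
After rescaling, the best first-order decrease for a gradient $G$ with $\mathbf 1^\top G=0$ is
$$\Delta_\star(G)=\max_{D(S)\le1}-\langle G,S\rangle_F .$$

This program couples every pair of tokens. To avoid that cost, Somasundaram et al. use the smaller region in which all rows lie in one ball of radius $1/2$. Its solution is projected RowNorm, which attains at least $\Delta_\star(G)/\sqrt2$.

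The ball is only one of many convex sets inside $\{D\le1\}$. One could intersect several balls, compare groups of tokens, sketch the rows, or introduce auxiliary variables that summarize many pairs at once. In dimension one, two auxiliary variables replace all pairs exactly. This leads to the question we study:

<p align="center"><em>How large must a convex program be if it enforces the diameter bound and improves on RowNorm?</em></p>

For programs that treat all tokens alike, the answer is a dichotomy. Size $O(Vd)$ suffices for the ratio $1/\sqrt2$, and every larger fixed ratio requires size $V^{2-o(1)}d$. Thus the two programs of Somasundaram et al. are, up to $V^{o(1)}$ factors, the only efficient choices.

Without symmetry, the lower bound becomes a curve. A ratio $\alpha$ requires size $V^{\gamma(\alpha)-o(1)}d$, with the following values.

| $\alpha$ | $1/\sqrt2$ | 0.75 | 0.80 | 0.90 | 0.95 | 0.99 | 1 |
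|---|---|---|---|---|---|---|---|
| $\gamma(\alpha)$ | 1 | 1.216 | 1.411 | 1.681 | 1.822 | 1.961 | 2 |

In particular, RowNorm has the best ratio among all programs of almost linear size. The lower bounds need only good performance on random gradients. For that requirement, we show that $\gamma$ is the exact exponent.

Section 2 defines the model, and Section 3 states the results and explains them. Appendix A discusses earlier work. Appendices B–F contain the proofs.

## 2 Convex trust regions

Throughout, $V\to\infty$, $d/\log V\to\infty$, and $d\le V$. We write $P=I_V-\mathbf 1\mathbf 1^\top/V$.

**Formulations.** A formulation consists of a vector $z$ of auxiliary variables, affine maps $\mathcal A_0,\dots,\mathcal A_m$, and convex sets $C_k\subseteq\mathbb R^{r_k}$. Its feasible set and trust region are
$$Q=\{(S,z):\mathcal A_0(S,z)=0,\ \ \mathcal A_k(S,z)\in C_k\text{ for }1\le k\le m\},\qquad K=\{S:(S,z)\in Q\text{ for some }z\}.$$
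We always require that $K$ is nonempty and that $D(S)\le1$ on $K$. The formulation does not depend on the gradient. Equations and auxiliary variables are free, and the sets $C_k$ are arbitrary.

A formulation is *elementary* if every $r_k\le3$. Its *size* is then $m$. This class contains linear programs and programs with exponential or power cones. It also contains second-order cone programs, since a cone of dimension $r$ splits into $O(r)$ three-dimensional cones (Ben-Tal and Nemirovski, 2001). The common ball has size $O(Vd)$. The exact region has size $O(V^2d)$, through the constraints
$$(s_{ia}-s_{ja})^2\le z_{\{i,j\},a},\qquad \sum_{a=1}^dz_{\{i,j\},a}\le1 .$$

**Token symmetry.** Let $E_k$ be the space of functions on $Q$ that are affine in $\mathcal A_k(S,z)$. A formulation is *token-symmetric* if two conditions hold:

- The permutations of the tokens act on $Q$ by affine maps that permute the rows of $S$.
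- They also act on $\{1,\dots,m\}$, in such a way that $\pi$ carries $E_k$ to $E_{\pi k}$.

Both formulations above are token-symmetric.

**Approximation ratios.** Let $\Delta_K(G)=\sup_{S\in K}-\langle G,S\rangle_F$. A formulation has *ratio* $\alpha$ if $\Delta_K(G)\ge\alpha\Delta_\star(G)$ whenever $\mathbf 1^\top G=0$. It has *average ratio* $\alpha$ if
$$\mathbb E\,\Delta_K(-PX)\ge\alpha\,\mathbb E\,\Delta_\star(-PX),\qquad X\text{ uniform on }\mathcal X=\{\pm1\}^{V\times d}.$$
The matrix $-PX$ is the gradient of the summed cross entropy at $U=0$ when each token $a$ occurs once as a target, with hidden state equal to the row $x_a$ of $X$. Ratio $\alpha$ implies average ratio $\alpha$.

## 3 The cost of improving on RowNorm

Fix $\alpha\in(1/\sqrt2,1]$. We state the lower bounds in terms of $\sum_kr_k^7$. This quantity is $\Theta(m)$ for an elementary formulation. It is $mV^{o(1)}$ whenever each constraint has dimension $V^{o(1)}$.

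**Symmetric formulations.** Every token-symmetric formulation with average ratio $\alpha$ satisfies
$$\boxed{\ \sum_{k=1}^m r_k^7\ \ge\ V^{2-o(1)}\,d .\ }\tag{1}$$
The all-pairs program matches this bound on every gradient. Appendix E gives the proof.

**Arbitrary formulations.** Put $c=\sqrt2/\alpha$ and define
$$\gamma(\alpha)=1+\max_{c-1\le\theta\le1}\frac{1-(c-\theta)^2}{\theta^2}
=\begin{cases}2-(\sqrt2/\alpha-1)^2,&\alpha\le\alpha_0,\\[2pt] 2/(2-\alpha^2),&\alpha\ge\alpha_0,\end{cases}\tag{2}$$
where $\alpha_0=2\sqrt2/(1+\sqrt5)\approx0.874$. The maximand is a concave quadratic in $1/\theta$, and its maximizer is $\theta=\min\{1,c-1/c\}$. Every formulation with average ratio $\alpha$ satisfies
$$\boxed{\ \sum_{k=1}^m r_k^7\ \ge\ V^{\gamma(\alpha)-o(1)}\,d .\ }\tag{3}$$
Appendix D gives the proof. For $\alpha<1$, Appendix F constructs a linear program with average ratio $\alpha$ and $V^{\gamma(\alpha)+o(1)}d$ inequalities. The all-pairs program covers $\alpha=1$. Hence
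$$\boxed{\ \min\{\text{size of an elementary formulation with average ratio }\alpha\}=V^{\gamma(\alpha)+o(1)}\,d .\ }\tag{4}$$

**Semidefinite programs.** Suppose each $C_k$ is the cone of positive semidefinite $p_k\times p_k$ matrices, with no limit on $p_k$. Average ratio $\alpha$ then implies
$$\boxed{\ \sum_{k=1}^m p_k^2\ \ge\ V^{\gamma(\alpha)-o(1)} .\ }\tag{5}$$
The factor $d$ cannot be added in general. The constraints $Z\succeq SS^\top$ and $Z_{ii}+Z_{jj}-2Z_{ij}\le1$ give an exact semidefinite program with $O(V^2)$ entries.

**Flow formulations.** Somasundaram et al. also express $\Delta_\star(G)$ as a minimum over vector flows with $O(V^2d)$ variables. Compressing this dual program is no easier. Equation (3) holds for every formulation of a set of centered gradients that lies between $\{\Delta_\star\le\alpha\}$ and $\{\Delta_\star\le1\}$. Appendix D proves this statement and equation (5).

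**Why is $1/\sqrt2$ the threshold?** For each pair $i,j$ and each direction $u\in\{\pm1\}^d$, a formulation writes the slack $1-\langle u,s_i-s_j\rangle/\sqrt d$ as a sum of nonnegative terms, one per constraint. Suppose each row moves a distance $\beta$ in its descent direction. The slack has mean $1$ for a random $u$. Its mean falls by $\beta$ if $u$ is aligned with row $i$, and also by $\beta$ if $-u$ is aligned with row $j$. If no term responds to both changes, the two drops come from disjoint parts of a total of $1$. Then $\beta\le1/2$, which is RowNorm's value. The optimum is $\beta\approx1/\sqrt2$.

**Where does the exponent come from?** We align the two rows with correlations $\theta$ and $c-\theta$. A single constraint can then respond to both changes on only about a $V^{-\gamma(\alpha)}$ fraction of the triples $(i,j,u)$. If there are far fewer than $V^{\gamma(\alpha)}d$ constraints, those that respond at a typical triple carry $o(d)$ bits about $u$. Changing $o(d)$ coordinates of the aligned row hides it from all of them.

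## 4 Conclusion

RowNorm was derived from the diameter constraint as a convenient restriction. We have shown that its ratio is the best available at almost linear size. Under token symmetry, it remains the best at every size polynomially below that of the exact program.

The bounds are asymptotic, and they concern trust regions fixed before the gradient is seen. They do not limit algorithms that build their constraints from the gradient. One question remains open: for $1/\sqrt2<\alpha<1$, we do not know whether an asymmetric formulation of size $V^{\gamma(\alpha)+o(1)}d$ can attain ratio $\alpha$ on every gradient.

## A Related work

**Update geometry for the LM head.** Row normalization has been derived from operator norms (Pethick et al., 2025; Ma et al., 2026) and from the symmetries of the head (Lau and Su, 2026). The diameter problem, its flow form, and the $1/\sqrt2$ guarantee are due to Somasundaram et al. (2026a,b). Their sharpness example concerns the common ball. We know of no earlier superlinear lower bound that applies to other approximate formulations.

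**Extended formulations.** The passage from formulations to decompositions of the slack is due to Yannakakis (1991). Gouveia et al. (2013) extended it to cones, and Braun et al. (2015) to approximations. Saunderson (2019) gives obstructions to exact lifts by arbitrary low-dimensional cones. Chan et al. (2016) use the fact that each factor of a small formulation responds to few variables, and Brown-Cohen and Raghavendra (2020) use planted distributions.

Hypercontractivity appears in the lower bounds of Fawzi (2018) and Song and Parrilo (2021). Pelleriti and Pokutta (2026) combine it with a signed test to obtain a nearly tight polynomial bound for spanning trees. Our treatment of symmetry begins with Yannakakis's small-index argument, and Kaibel et al. (2012) showed that dropping symmetry can reduce size. To our knowledge, the two-row test and the repeated decoupling that produces the factor $d$ are new.

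**Near and far neighbors.** The isoperimetric estimate in Appendix D is the one behind lower bounds for near-neighbor search (Panigrahy et al., 2010; Andoni et al., 2017). Our construction places locality-sensitive filters (Becker et al., 2016; Andoni et al., 2017) in a fixed network, in the spirit of Goemans (2015). Hajiaghayi and Monemizadeh (2026) approximate the diameter of given points within ratio $\alpha$ in time $V^{2\alpha^2}\operatorname{poly}(d,\log V)$. Taking $\theta=c/2$ in equation (2) shows that $\gamma(\alpha)>2\alpha^2$ for $1/\sqrt2<\alpha<1$. When $d=V^{o(1)}$, enforcing the constraint by a convex program therefore costs polynomially more than testing it to the same accuracy.

## B Slack functions and planted rows

This appendix converts a formulation into a family of nonnegative functions of $X$.

**The optimal decrease.** If $D(S)\le1$, then $\|PS\|_F^2=\frac1{2V}\sum_{i,j}\|s_i-s_j\|_2^2\le V/2$. Hence $\Delta_\star(-PX)\le V\sqrt{d/2}$. Since $d/\log V\to\infty$, Hoeffding's inequality shows that, with probability $1-o(1)$, all distinct rows of $X$ are at distance $(1+o(1))\sqrt{2d}$. Taking $S=X/D(X)$ on this event gives
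$$\mathbb E\,\Delta_\star(-PX)=(1-o(1))\,V\sqrt{d/2}.\tag{6}$$

**Decomposing a valid inequality.** Let $\ell$ be affine and nonnegative on $Q$. We claim that $\ell=\sum_kf_k$ on $Q$, with each $f_k\in E_k$ nonnegative.

Put $\mathcal A=(\mathcal A_1,\dots,\mathcal A_m)$ and $C'=\prod_k\mathcal A_k(Q)$. A point of $\operatorname{aff}Q$ belongs to $Q$ exactly when its image lies in $C'$. If $\mathcal A$ is constant along a direction of $\operatorname{aff}Q$, then $Q$ contains a line in that direction, so $\ell$ is constant along it. Thus $\ell=\ell'\circ\mathcal A$ for an affine $\ell'$ that is nonnegative on $\mathcal A(\operatorname{aff}Q)\cap C'$.

Affine maps preserve relative interiors, so $\mathcal A(\operatorname{aff}Q)$ meets the relative interior of $C'$. By Lagrange duality, $\ell'$ extends to an affine function that is nonnegative on $C'$. Such a function is a sum of affine functions of the factors, and its infimum is the sum of their infima. Shifting constants makes each summand nonnegative, which proves the claim.

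**The slack functions.** Suppose the average ratio is $\alpha$. For each $X$, choose $\xi(X)=(S(X),z(X))\in Q$ whose decrease is within $1$ of $\Delta_K(-PX)$. Let $\bar s_a(X)$ be the rows of $PS(X)$. By equation (6),
$$\beta:=\frac1{V\sqrt d}\sum_a\mathbb E\langle x_a,\bar s_a(X)\rangle\ \ge\ \frac{\alpha}{\sqrt2}-o(1).\tag{7}$$

From now on we compose the functions in $E_k$ with $\xi$ and regard them as functions on $\mathcal X$. The resulting space has dimension $\rho_k$, with $1\le\rho_k\le r_k+1$. For $\omega=(i,j,u)$ with $u\in\{\pm1\}^d$, the claim above gives
$$M_\omega(X):=1-\frac{\langle u,\bar s_i(X)-\bar s_j(X)\rangle}{\sqrt d}=\sum_{k=1}^mf_{k,\omega}(X),\qquad f_{k,\omega}\in E_k,\quad 0\le f_{k,\omega}\le2 .\tag{8}$$
Write $\operatorname{av}(f)$ for the average of $f$ over $\mathcal X$. If $\omega$ is uniform, with $i=j$ allowed, then $\sum_k\mathbb E\operatorname{av}(f_{k,\omega})=1$.

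**Planted rows.** Fix $\sigma_1,\sigma_2\in(0,1]$. A $\sigma$-copy of a sign vector flips each coordinate independently with probability $(1-\sigma)/2$. Given tokens $i,j$ and an independent uniform $\tilde u\in\{\pm1\}^d$, define two matrices using fresh randomness:

- Row $i$ of $X^1$ is a $\sigma_1$-copy $x^1$ of $\tilde u$.
- Row $j$ of $X^2$ is a $\sigma_2$-copy $x^2$ of $-\tilde u$.

All other rows are independent and uniform. Each of the two matrices is uniform on $\mathcal X$.

Suppose $(i,j)$ is uniform. Then $\mathbb E[\tilde u\mid i,X^1]=\sigma_1x^1$. The term $\langle\tilde u,\bar s_j(X^1)\rangle$ has mean zero, because $j$ is independent of $(\tilde u,X^1)$ and the rows $\bar s_j$ sum to zero. The same reasoning applies to $X^2$, so $\mathbb E M_{(i,j,\tilde u)}(X^\iota)=1-\sigma_\iota\beta$ for $\iota=1,2$.

The diameter bound gives $|M_{(i,j,u)}-M_{(i,j,\tilde u)}|\le\|u-\tilde u\|_2/\sqrt d$. Therefore, if $\mathbb E\|u-\tilde u\|_2\le\varepsilon\sqrt d$,
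$$\mathbb EM_\omega(X^1)+\mathbb EM_\omega(X^2)\le2-(\sigma_1+\sigma_2)\beta+2\varepsilon .\tag{9}$$

## C Averaging and decoupling

Both lower bounds use the two tools proved here. Fix $\varepsilon\in(0,1)$. Implied constants in Appendices C–E may depend on the fixed parameters. We may assume $m,\rho_k=O(V^3)$, since otherwise the bounds already hold.

**Light functions average out.** Let $E$ be a space of functions on $\mathcal X$ of dimension at most $\rho$, and let $\bar g\in E$ be nonnegative. Put
$$h(\rho)=\frac{3\rho^3\ln(2\rho m/\varepsilon)}{\varepsilon^2(V-2)}=O\!\left(\frac{\rho^3\log V}{V}\right).$$
There is a convex set $\mathcal D\subseteq E$ of *light* functions, containing $0$, with two properties.

1. A random nonnegative function in $E$ with mean $\bar g$ is light with probability at least $1-h(\rho)$.
2. Let $n\ge V-2$, and let $F_1,\dots,F_n$ be independent random light functions with $\frac1n\sum_a\mathbb EF_a\le\bar g$. With probability at least $1-\varepsilon/m$,
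$$\Big|\frac1n\sum_a(F_a-\mathbb EF_a)\Big|\le\varepsilon\bar g\quad\text{at every point of }\mathcal X.\tag{10}$$

To prove this, consider the functionals $f\mapsto f(X)/\bar g(X)$ at points where $\bar g(X)>0$. Among them, choose a basis $\psi_1,\dots,\psi_{\rho'}$ of their span whose determinant has the largest absolute value. By Cramer's rule, each of the functionals is a combination of the $\psi_s$ with coefficients in $[-1,1]$. Set $\lambda=\rho/h(\rho)$. Call $f$ light if it is nonnegative, vanishes wherever $\bar g$ does, and has $\psi_s(f)\le\lambda$ for every $s$.

Property 1 follows from Markov's inequality and $\psi_s(\bar g)=1$. For property 2, the variables $\psi_s(F_a)$ lie in $[0,\lambda]$, and their variances sum to at most $\lambda n$. By Bernstein's inequality, their average deviates from its mean by more than $\varepsilon/\rho$ with probability at most
$$2\exp\!\big(-\varepsilon^2n/(3\rho^2\lambda)\big)\le\varepsilon/(\rho m).$$
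A union bound over $s$ gives equation (10).

**Hiding a planted row from a few functions.** Let $u$ be uniform and independent of $(i,j)$. Consider at most $2m$ random functions $g_k:\mathcal X\to[0,2]$, where $g_k$ lies in a fixed space of dimension at most $\rho_k$. Let $J$ be a random set of their indices, which we call *frozen*. The joint distribution is otherwise arbitrary. Assume
$$\sum_k\rho_k\Pr[k\in J]=o(d/\log V).\tag{11}$$
Then, for large $V$, there is a uniform $\tilde u$, independent of $(i,j)$, such that $\mathbb E\|u-\tilde u\|_2\le\varepsilon\sqrt d$ and
$$\Big|\mathbb E\big[g_k(X^\iota)1_{k\in J}\big]-\mathbb E\big[\operatorname{av}(g_k)1_{k\in J}\big]\Big|\le2\varepsilon/m\qquad\text{for all }k\text{ and }\iota=1,2 .\tag{12}$$

For the proof, round $g_k$ to an $(\varepsilon/m)$-net in the supremum norm. Such a net needs at most $(1+4m/\varepsilon)^{\rho_k}$ points. Let $W$ list the frozen indices and their rounded functions. By equation (11), $W$ has a prefix code of expected length $o(d)$, so its entropy is $o(d)$.

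Marton's (1986) inequality states that a law $\nu$ on $\{\pm1\}^d$ can be coupled to the uniform law $\mu$ with expected Hamming distance at most $\sqrt{(d/2)\operatorname{KL}(\nu\|\mu)}$. Apply it to the law of $u$ given $(i,j,W)$. The average divergence is $I(u;W\mid i,j)=o(d)$. We obtain a uniform $\tilde u$, independent of $(i,j,W)$, at expected Hamming distance $o(d)$ from $u$. In particular, $\mathbb E\|u-\tilde u\|_2=o(\sqrt d)$.

Each $X^\iota$ is now uniform and independent of $W$. The two expectations in equation (12) are therefore equal for the rounded functions. Rounding changes each by at most $\varepsilon/m$.

## D Proof of the general lower bound

Here we prove equations (3) and (5), together with the statement about flows.

**Parameters.** Fix $\delta>0$, and let $\theta$ be the maximizer in equation (2). Then $c-\theta<1$. Take $\sigma_1=\theta$, take $\sigma_2<1$ slightly above $c-\theta$, and choose a large constant $q$. Put
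$$\tau_\iota=\sigma_\iota^2+\frac{1-\sigma_\iota^2}{q},\qquad\kappa=\frac{1-\tau_2}{\tau_1}.$$
These choices can be made so that $1+\kappa\ge\gamma(\alpha)-\delta$. We have $0<\kappa\le1$, because $\tau_1+\tau_2\ge c^2/2\ge1$. By equation (7), we can fix $\varepsilon>0$ such that $(\sigma_1+\sigma_2)\beta\ge1+14\varepsilon$ for large $V$.

**One constraint rarely responds to both rows.** Let $(i,j,\tilde u)$ be uniform, and let $g\in E_k$ be a jointly distributed random function with values in $[0,2]$. We claim that there is an event $\mathcal B$, determined by $(i,j,\tilde u)$, such that
$$\boxed{\begin{aligned}\Pr[\mathcal B]&\le\varepsilon^{-q}h(\rho_k)^{1+\kappa},\\ \mathbb Eg(X^1)+\mathbb Eg(X^2)&\ge\mathbb E\big[\operatorname{av}(g)1_{\mathcal B^c}\big]-3\varepsilon\,\mathbb E\operatorname{av}(g)-4\varepsilon/m .\end{aligned}}\tag{13}$$

Define light functions using $\bar g=\mathbb Eg$. Put $F_{a,x}=\mathbb E[g\mid i=a,\,x^1=x]\in E_k$, and let $H_a$ be the set of $x$ for which $F_{a,x}$ is not light. Property 1 gives $\frac1V\sum_a\mu(H_a)\le h(\rho_k)$. The rows of $X^1$ other than row $i$ are fresh, so
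$$\mathbb Eg(X^1)=\mathbb E_X\Big[\frac1V\sum_aF_{a,x_a}(X)\Big].$$

Discard the terms with $x_a\in H_a$, and apply equation (10) to the independent light functions $F_{a,x_a}1_{x_a\notin H_a}$. That estimate holds at all points at once, so it holds at $X$ itself. Its failure event costs at most $2\varepsilon/m$. With $\pi_1=\Pr[x^1\in H_i\mid i,\tilde u]$, we obtain
$$\mathbb Eg(X^1)\ge\mathbb E\big[\operatorname{av}(g)(1-\pi_1)\big]-\varepsilon\,\mathbb E\operatorname{av}(g)-2\varepsilon/m .$$
The same argument for $X^2$ gives sets $H'_a$ and a conditional probability $\pi_2$. Let $\mathcal B=\{\pi_1>\varepsilon,\ \pi_2>\varepsilon\}$. Outside $\mathcal B$ we have $2-\pi_1-\pi_2\ge1-\varepsilon$. Adding the two estimates proves the second line of equation (13).

For the first line, let $T_\sigma$ average a function over $\sigma$-copies. Bonami's (1970) inequality states that $\|T_\sigma f\|_q\le\|f\|_{1+\sigma^2(q-1)}$. Since $\pi_1=T_{\sigma_1}1_{H_i}(\tilde u)$, Markov's inequality gives
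$$\Pr[\pi_1>\varepsilon\mid i,j]\le\varepsilon^{-q}\mu(H_i)^{1/\tau_1},$$
and similarly for $\pi_2$. Using $\min\{A,B\}\le A^{1-\tau_2}B^{\tau_2}$, we get
$$\Pr[\mathcal B\mid i,j]\le\varepsilon^{-q}\mu(H_i)^\kappa\,\mu(H'_j).$$
Average over the independent tokens $i$ and $j$. Jensen's inequality applies because $\kappa\le1$, and it completes the proof of the claim.

**Freezing the responsive constraints.** Suppose that $\sum_kr_k^7\le V^{1+\kappa-\delta}d$ for arbitrarily large $V$. Draw $\omega=(i,j,u)$ uniformly. For a bounded number of rounds, we construct random sets $\emptyset=J_0\subseteq J_1\subseteq\cdots$ with
$$\Pr[k\in J_t]\le t\,\varepsilon^{-q}h(\rho_k)^{1+\kappa}.\tag{14}$$
Define the frozen mass
$$\phi_t=\mathbb E\sum_{k\in J_t}\operatorname{av}(f_{k,\omega})\in[0,1].$$

Given $J_t$, equation (14) implies
$$\sum_k\rho_k\Pr[k\in J_t]=O\Big(V^{-1-\kappa}\log^2V\sum_k\rho_k^7\Big)=o(d/\log V).$$
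Appendix C therefore supplies a vector $\tilde u$ for the functions $f_{k,\omega}$ and the set $J_t$. Apply equation (13) to $g=f_{k,\omega}1_{k\notin J_t}$, and call the resulting event $\mathcal B_k$. Set
$$J_{t+1}=J_t\cup\{k:\mathcal B_k\text{ occurs}\}.$$
This preserves equation (14).

Now sum over $k$, using equation (12) for the frozen terms and equation (13) for the others. The result is
$$\mathbb EM_\omega(X^1)+\mathbb EM_\omega(X^2)\ge(2\phi_t-4\varepsilon)+(1-\phi_{t+1}-7\varepsilon).$$
Comparison with equation (9) yields
$$\phi_{t+1}\ge2\phi_t+(\sigma_1+\sigma_2)\beta-1-13\varepsilon\ge\phi_t+\varepsilon .\tag{15}$$
After $\lfloor1/\varepsilon\rfloor+1$ rounds the frozen mass exceeds $1$, a contradiction. Since $\delta$ was arbitrary, equation (3) follows.

**Semidefinite programs.** In the decomposition of Appendix B, replace each $\mathcal A_k(Q)$ by the smallest face of the semidefinite cone that contains it. The relative interior condition still holds. A nonnegative affine function on such a face is a pairing with a positive semidefinite matrix plus a nonnegative constant. Hence
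$$f_{k,\omega}(X)=\operatorname{tr}\big(A_k(X)B_{k,\omega}\big)$$
for positive semidefinite matrices of order $p=p_k+1$.

We run the proof of equation (13) on the matrices $B$. Given their mean $\bar B$, call $B\succeq0$ light if its range lies in that of $\bar B$ and $\operatorname{tr}(\bar B^+B)\le\lambda$, where
$$\lambda=\frac{\varepsilon^2(V-2)}{3\ln(2pm/\varepsilon)} .$$
Markov's inequality gives property 1 with $p/\lambda$ in place of $h$. After conjugation by $\bar B^{-1/2}$ on its range, the centered summands in property 2 have norm at most $\lambda$, and their total variance has norm at most $\lambda n$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability that their sum has norm above $\varepsilon n$ by $2p\exp(-\varepsilon^2n/(3\lambda))\le\varepsilon/m$. This gives property 2.

Only the first round is needed, with $J_0=\emptyset$ and $\tilde u=u$. Equation (15) gives
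$$\varepsilon\le\phi_1\le2\sum_k\Pr[\mathcal B_k]=O\Big(V^{-1-\kappa}\log^2V\sum_kp_k^2\Big),$$
which proves equation (5).

**Flow formulations.** Let $K'$ lie between $\{\Delta_\star\le\alpha\}$ and $\{\Delta_\star\le1\}$. Let $S^\star(X)$ be an optimal update for $-PX$. The set $K'$ contains $G_\omega=\alpha(e_i-e_j)u^\top/\sqrt d$, and $1-\langle G,S^\star(X)\rangle_F$ is nonnegative on $K'$. Decompose this inequality as in Appendix B, and evaluate it at a fixed lift of each $G_\omega$.

With $S(X)=\alpha S^\star(X)$, this writes the matrix $M_\omega(X)$ as a sum of nonnegative matrices of ranks at most $r_k+1$. Taking $E_k$ to be the span of the functions $f_{k,\omega}$ recovers equations (7) and (8). The proof of equation (3) uses nothing else about the formulation.

## E Proof of the symmetric lower bound

This appendix proves equation (1). Suppose a token-symmetric formulation has average ratio $\alpha$ and $\sum_kr_k^7\le V^{2-\delta}d$, for a fixed $\delta>0$ and arbitrarily large $V$. Then $m<\binom V3$ and $\rho_k<V-3$. Let $\mathfrak A$ be the alternating group on the tokens.

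Replace $\xi(X)$ by the average of $\pi^{-1}\xi(\pi X)$ over $\pi\in\mathfrak A$. This point is feasible by convexity, and $\beta$ is unchanged. The map $\xi$ now commutes with $\mathfrak A$.

**Each constraint singles out at most two tokens.** We use two classical facts, both valid for large $V$.

- A subgroup of $\mathfrak A$ of index below $\binom V3$ lies between the pointwise and setwise stabilizers of a set of at most two tokens (Dixon and Mortimer, 1996, Theorem 5.2A).
- The alternating group on $n\ge7$ points has no nontrivial representation over $\mathbb R$ of dimension below $n-1$ (James and Kerber, 1981).

Apply the first fact to the stabilizer of $k$, and call the set $\Sigma_k$. It is unique, since it is the complement of the largest orbit. Hence $\Sigma_{\pi k}=\pi\Sigma_k$. By the second fact, every function in $E_k$ is invariant under even permutations of the rows outside $\Sigma_k$.

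**Removing the global constraints.** Fix $(i,j)=(1,2)$, and write equation (8) as $M_u=\sum_kf_{k,u}$. Let $\Gamma\subset\mathfrak A$ fix tokens $1$ and $2$. Since $M_u$ is invariant under $\Gamma$, we may average the decomposition so that $f_{\pi k,u}=f_{k,u}\circ\pi^{-1}$ for $\pi\in\Gamma$.

Let $f^\circ$ denote the average of a function $f$ over $\mathfrak A$. We have $M_u^\circ=1$, and $f_{k,u}^\circ=f_{k,u}$ whenever $\Sigma_k=\emptyset$. Therefore, with $u$ uniform and $w_k=\mathbb E\operatorname{av}(f_{k,u})$,
$$1-M_u=\sum_{k:\,\Sigma_k\ne\emptyset}\big(f^\circ_{k,u}-f_{k,u}\big),\qquad\sum_kw_k=1 .\tag{16}$$

**Freezing.** Let $\mathcal R=\{k:\emptyset\ne\Sigma_k\subseteq\{1,2,3,4\}\}$. This set meets every $\Gamma$-orbit that appears in the first sum of equation (16). For $k\in\mathcal R$, consider the two random functions $f_{k,u}$ and $f^\circ_{k,u}$. Each lies in a fixed space of dimension at most $\rho_k$.

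Freeze each of these functions when it is not light with respect to its own mean over $u$. If $\Sigma_k=\{1,2\}$, always freeze $f_{k,u}$. By symmetry, $\mathcal R$ contains an $O(1/V)$ fraction of each $\mathfrak A$-orbit of constraints, and $\Sigma_k=\{1,2\}$ holds on an $O(1/V^2)$ fraction. The left side of equation (11) is thus at most
$$2\sum_{k\in\mathcal R}\rho_kh(\rho_k)+\sum_{\Sigma_k=\{1,2\}}\rho_k=O\Big(\frac{\log V}{V^2}\sum_k\rho_k^4\Big)=o(d/\log V).$$
Take the vector $\tilde u$ supplied by Appendix C, and plant it with $\sigma_1=\sigma_2=1$.

**Unfrozen functions do not respond.** Fix $k\in\mathcal R$ and $\iota\in\{1,2\}$. Let $g$ be either $f^\circ_{k,u}$, or $f_{k,u}$ with $\iota\notin\Sigma_k$. In both cases $g$ is invariant under even permutations of a set $A\ni\iota$ of at least $V-2$ rows. The function $F_x=\mathbb E[g\,1_{\text{unfrozen}}\mid x^\iota=x]$ is light, because the light functions form a convex set containing $0$. By invariance,
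$$\mathbb E\big[g(X^\iota)1_{\text{unfrozen}}\big]=\mathbb E_X\big[F_{x_\iota}(X)\big]=\mathbb E_X\Big[\frac1{|A|}\sum_{a\in A}F_{x_a}(X)\Big].$$
Apply equation (10) to this expression and equation (12) to the frozen part. Together they give
$$\big|\mathbb Eg(X^\iota)-w_k\big|\le\varepsilon w_k+4\varepsilon/m .\tag{17}$$
If $\Sigma_k=\{1,2\}$, equation (12) alone gives the same estimate for $f_{k,u}$.

Thus equation (17) holds for $f^\circ_{k,u}$ with both values of $\iota$, and for $f_{k,u}$ with at least one. The law of $(u,X^\iota)$ is invariant under $\Gamma$, so these conclusions extend to every $k$ with $\Sigma_k\ne\emptyset$.

**Comparison.** Evaluate equation (16) at $X^1$ and at $X^2$, and add. Since every $f_{k,u}$ is nonnegative,
$$\sum_{\iota=1}^2\mathbb E\big[1-M_u(X^\iota)\big]\le\sum_k\big(2(1+\varepsilon)-(1-\varepsilon)\big)w_k+12\varepsilon=1+15\varepsilon .$$
On the other hand, symmetry and centering give $\mathbb E\langle x_1,\bar s_1\rangle=\beta\sqrt d$ and $\mathbb E\langle x_1,\bar s_2\rangle=-\beta\sqrt d/(V-1)$. The same holds with the two tokens exchanged. The left side is therefore at least $2\beta-2\varepsilon$. For small $\varepsilon$, this contradicts equation (7) and $\alpha>1/\sqrt2$. Equation (1) follows.

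## F A matching linear program

We finish by proving the upper bound in equation (4) for $\alpha<1$. We first work in width $O(\log V)$. There we route the rows through a fixed network of filters and certify the diameter bound with inequalities that each inspect one link of the network.

**Parameters.** In this appendix, choose $c\in(\sqrt2,\sqrt2/\alpha)$ and write $\gamma_c=\gamma(\sqrt2/c)$. Choose a small $\varepsilon<1/10$ such that $(2-c)/\varepsilon$ is an integer,
$$(1+\varepsilon)\sqrt{2+2\varepsilon}<c,\qquad\text{and}\qquad c':=c+12\varepsilon<\sqrt2/\alpha .$$
We construct a program of size $V^{\gamma_c+O(\varepsilon)}d$, where $O(\varepsilon)$ hides an absolute constant. Letting $c\to\sqrt2/\alpha$ and $\varepsilon\to0$ then gives the result.

Put $\Lambda=\lceil6/\varepsilon\rceil$. Choose integers $R,\ell,N$ in this order, each sufficiently large in terms of $\varepsilon$ and the earlier ones. Define
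$$w=\Big\lfloor\frac{\varepsilon\ln V}{4\Lambda\ell}\Big\rfloor,\qquad n=\ell w,\qquad d_0=Nw,\qquad b=\exp\frac{n}{2R^2}\le V^\varepsilon .$$
Split $d_0$ coordinates into $N$ groups of size $w$. A *chunk* $T$ is an $\ell$-tuple of groups, with repetitions allowed. The corresponding restriction of a vector $x\in\mathbb R^{d_0}$ is written $x_T\in\mathbb R^n$.

**A codebook.** Call $v\in\mathbb R^n$ *flat* if $\|v\|_2\le(1+\varepsilon)\sqrt n$ and its coordinates are multiples of $\varepsilon$ in $[-1/\varepsilon,1/\varepsilon]$. We claim that there is a list $\mathcal C$ of $\lceil b^{1+6\varepsilon}\rceil$ sign vectors with the following property. Each flat $v$ has a distribution $\nu_v$ on $\mathcal C$ such that, uniformly in $v$ and $x\in\{\pm1\}^n$,
$$\Pr_{\zeta\sim\nu_v}\big[\langle R\zeta-v,x\rangle<-\varepsilon n\big]=o(1).\tag{18}$$

The proof is a soft covering argument in the style of Wyner (1975). The product law on $\{\pm1\}^n$ with mean $v/R$ satisfies equation (18), by Chebyshev's inequality. A bit with mean $a$ has divergence $a^2/2+O(a^4)$ from uniform. For large $R$, the log density of this product law therefore has mean at most $(1+\varepsilon)^3\ln b\le(1+4\varepsilon)\ln b$. Its variance is $O(n)$. Setting the density to zero wherever it exceeds $b^{1+5\varepsilon}$ thus removes mass $o(1)$.

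Draw $\mathcal C$ uniformly at random. Consider the empirical average of the truncated density, with or without the indicator of the event in equation (18). By Bernstein's inequality, each such average is within $1/n$ of its mean, except with probability $2\exp(-b^\varepsilon/(3n^2))$. There are only $e^{O(n)}$ pairs $(v,x)$, so one list works for all of them. Normalizing the truncated density on that list gives $\nu_v$.

**The network.** Let $\Theta=\{c-1,c-1+\varepsilon,\dots,1\}$, which is invariant under $\theta\mapsto c-\theta$. For $\theta\in\Theta$, put
$$\bar\theta=\max\{\theta,c-\theta\},\qquad L=\Big\lfloor\frac{\ln V}{\bar\theta^2\ln b}\Big\rfloor,\qquad\pi_\theta=b^{-(\theta-2\varepsilon)^2}.$$
Then $b^L\le V^{1/\bar\theta^2}\le V^2$. For large $V$ we also have $L\le17\Lambda R^2/\varepsilon$, a bound that does not depend on $\ell$ or $N$.

At layer $a\in\{0,\dots,L\}$, partition the tokens into consecutive blocks. The block length is the largest power of two that is at most $\max\{1,V^{-\varepsilon}\pi_\theta^{-a}\}$, and the last block may be shorter. These partitions are nested, and layer $0$ consists of singletons.

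An *address* at layer $a$ is a sequence $(T_1,\zeta_1,\dots,T_a,\zeta_a)$ of chunks and codewords in which no group occurs twice. A *node* consists of a threshold $\theta$, a sign, an address, and a block at the same layer. For $X\in\{\pm1\}^{V\times d_0}$, multiply the rows in the block by the sign. The node *holds* those resulting vectors $x$ for which
$$R\langle\zeta_s,x_{T_s}\rangle\ge(\theta-2\varepsilon)n\qquad\text{for all }s\le a .$$

There are two kinds of *links*.

- A node below layer $L$ is linked to each of its successors. A successor keeps the threshold and sign, extends the address by one step, and uses the enclosing block.
- A *terminal link* joins two nodes at layer $L$ with the same address and any two blocks. One has threshold $\theta$ and sign $+$, and the other has threshold $c-\theta$ and sign $-$.

**Counting links.** Layer $a$ has at most $b^aV^{O(\varepsilon)}$ addresses. Since $b^{a\theta^2}\le V$, it has at most
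$$1+2V^{1+\varepsilon}\pi_\theta^a\le V^{1+O(\varepsilon)}b^{-a\theta^2}$$
blocks. Each node has at most $V^{O(\varepsilon)}$ successors. For each $\theta$, the two kinds of links therefore number at most
$$V^{1+O(\varepsilon)}\,b^{L(1-\theta^2)}\qquad\text{and}\qquad V^{2+O(\varepsilon)}\,b^{L(1-\theta^2-(c-\theta)^2)} .$$
Substitute $b^L=V^{1/\bar\theta^2-O(\varepsilon)}$. Both exponents are at most $1+(1-(c-\bar\theta)^2)/\bar\theta^2+O(\varepsilon)$. By equation (2), the network has at most $V^{\gamma_c+O(\varepsilon)}$ links, which is below $V^3$ for small $\varepsilon$.

**Good matrices.** Let $\mathcal G$ contain those $X$ for which every node holds at most $\Lambda$ vectors and $|\langle x_i,x_j\rangle|\le\varepsilon d_0/2$ for all $i\ne j$. Then $\mathcal G=-\mathcal G$.

The tests in an address use disjoint coordinates. By Hoeffding's inequality, a uniform row passes all $a$ of them with probability at most $\pi_\theta^a$. A given node is therefore overloaded with probability at most $V^{-\varepsilon\Lambda}\le V^{-6}$. The inner product condition holds with probability $1-o(1)$ once $N$ is large enough that $d_0\ge24\varepsilon^{-2}\ln V$. Hence $\Pr[X\in\mathcal G]=1-o(1)$.

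**Certified inequalities.** A link and two chunks define a *view* of $X\in\mathcal G$. For each of the two nodes, the view lists the restrictions of its vectors to the two chunks. A view takes at most $(4^n+1)^{2\Lambda}\le V^\varepsilon$ values.

For a terminal link, let $Z_T$ count the pairs $(x,x')$, one from each node, with $\langle x_T,x'_T\rangle>\varepsilon n$. Every such pair has $\langle x,x'\rangle\le\varepsilon d_0/2$, including the case $x'=-x$. For a uniform chunk, Chebyshev's inequality gives $\mathbb E_TZ_T\le4\Lambda^2/(\ell\varepsilon^2)\le\varepsilon$.

Let $\Phi$ list the indicators of all values of all views, together with the functions $\varepsilon-\mathbb E_TZ_T$ for all terminal links. These are at most $V^{\gamma_c+O(\varepsilon)}$ nonnegative functions on $\mathcal G$. Write $f\preceq g$ if $g-f$ is a nonnegative combination of them. Such relations can be added, averaged, and chained. If $f\le g$ on $\mathcal G$ and both sides are determined by one view, then $f\preceq g$.

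We will prove that, for all $i,j$ and all $u\in\mathbb R^{d_0}$ with $\|u\|_2\le\sqrt{d_0}$,
$$\boxed{\ \langle u,x_i-x_j\rangle/d_0\ \preceq\ c+12\varepsilon .\ }\tag{19}$$
In the rest of its proof, expectations are taken over chunks and codewords, and the results are functions of $X$.

**Reduction to thresholds.** Set the coordinates of $u$ that exceed $1/\varepsilon$ in absolute value to zero. Round the others toward zero to multiples of $\varepsilon$, and call the result $v$. Then $\|u-v\|_1\le2\varepsilon d_0$. Each entry of $X$ is determined by a view, so
$$\langle u-v,x_i-x_j\rangle/d_0\preceq4\varepsilon .$$

Put $\chi_T(x)=\langle v_T,x_T\rangle/n$. Its mean over a uniform chunk is $\langle v,x\rangle/d_0$. By Chebyshev's inequality, $v_T$ fails to be flat with probability at most $1/(\ell\varepsilon^4)\le\varepsilon^2$. For sign vectors, $|\chi_T|\le1/\varepsilon$ always, and $\chi_T\le1+\varepsilon$ when $v_T$ is flat. Hence, for $x=x_i$ or $x=-x_j$,
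$$\chi_T(x)\preceq c-1+\varepsilon\sum_{\theta\in\Theta}1[\chi_T(x)\ge\theta]+\varepsilon^{-1}1[v_T\text{ is not flat}].$$
Since $\varepsilon|\Theta|=2-c+\varepsilon\le1$, equation (19) follows once we show that, for every $\theta\in\Theta$,
$$\mathbb E_T\big(1[\chi_T(x_i)\ge\theta]+1[\chi_T(-x_j)\ge c-\theta]\big)\preceq1+5\varepsilon .\tag{20}$$

**Following a random address.** Draw independent uniform chunks $T,T_1,\dots,T_L$. Abort at step $a$ if $v_{T_a}$ is not flat or a group repeats within $T_1,\dots,T_a$. Otherwise draw $\zeta_a\sim\nu_{v_{T_a}}$. This process does not depend on $X$. It aborts with probability at most $L/(\ell\varepsilon^4)+\ell^2L^2/N\le\varepsilon$.

Let $\mathcal N_a$ be the list held by the node with threshold $\theta$, sign $+$, the first $a$ steps of this address, and the block containing $i$. Define
$$I_a=1[\text{some }x\in\mathcal N_a\text{ has }\chi_T(x)\ge\theta],$$
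and set $I_a=1$ from the aborting step onward. If step $a$ is completed, then
$$I_{a-1}\preceq I_a+\sum_{x\in\mathcal N_{a-1}}\Big(\frac{(\chi_{T_a}(x)-\chi_T(x))^2}{\varepsilon^2}+1\big[\langle R\zeta_a-v_{T_a},x_{T_a}\rangle<-\varepsilon n\big]\Big).\tag{21}$$
Indeed, a witness for $I_{a-1}$ whose two error terms are below $1$ passes the next test and belongs to $\mathcal N_a$. Both sides are determined by one view. If step $a$ aborts, equation (21) still holds with the second error term omitted.

Condition on the first $a-1$ steps being completed, and on their outcomes. This fixes the node that holds $\mathcal N_{a-1}$, while $T$ and $T_a$ remain independent and uniform. For a single group $p$, write $\chi_p(x)=\langle v_p,x_p\rangle/w$. With $p,p'$ independent and uniform,
$$\mathbb E_{T,T_a}\sum_{x\in\mathcal N_{a-1}}\big(\chi_{T_a}(x)-\chi_T(x)\big)^2=\frac1\ell\,\mathbb E_{p,p'}\sum_{x\in\mathcal N_{a-1}}\big(\chi_p(x)-\chi_{p'}(x)\big)^2\preceq\frac{4\Lambda}{\ell\varepsilon^2}.$$
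The last step uses one view for each pair $p,p'$.

For fixed $T_a$, the sum of the second error terms, averaged over $\zeta_a$, is also determined by one view. By equation (18), it is $o(1)$. Summing equation (21) over the layers gives
$$\mathbb EI_0\preceq\mathbb EI_L+L\Big(\frac{4\Lambda}{\ell\varepsilon^4}+o(1)\Big)\preceq\mathbb EI_L+\varepsilon .$$
Define $I'_a$ in the same way for token $j$, sign $-$, and threshold $c-\theta$, using the same address. It satisfies the same bound.

**The terminal link.** Suppose the process does not abort, $v_T$ is flat, and $Z_T=0$ on the terminal link that it reaches. Witnesses $x,x'$ for both $I_L$ and $I'_L$ would give
$$c\le\chi_T(x)+\chi_T(x')\le\frac{\|v_T\|_2\|x_T+x'_T\|_2}{n}\le(1+\varepsilon)\sqrt{2+2\varepsilon}<c .$$
So at most one witness exists. Taking $Z_T=0$ after an abort, we have
$$I_L+I'_L\preceq1+1[\text{abort}]+1[v_T\text{ is not flat}]+Z_T .$$
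The chunk $T$ is independent of the address, and $\mathbb E_TZ_T\preceq\varepsilon$ by the definition of $\Phi$. Hence $\mathbb E(I_L+I'_L)\preceq1+3\varepsilon$. This proves equation (20), and with it equation (19).

**The program.** Define
$$K_0=\Big\{Y\in\mathbb R^{V\times d_0}:\ (Y,z)\in\operatorname{aff}\{(X,\Phi(X)):X\in\mathcal G\}\text{ for some }z\ge0\Big\}.$$
This is a linear formulation with at most $V^{\gamma_c+O(\varepsilon)}$ inequalities. It contains $\mathcal G$, and hence $0$. Each instance of equation (19) is an affine identity in $(X,\Phi(X))$, so it extends to the affine hull. It follows that $D(Y)\le c'\sqrt{d_0}$ for every $Y\in K_0$.

For width $d$, place $\lfloor d/d_0\rfloor$ matrices from $K_0$ side by side, pad with zero columns, and divide by $c'\sqrt d$. Squared distances add over the column blocks, so the resulting region $K$ satisfies $D\le1$. Its size is at most $V^{\gamma_c+O(\varepsilon)}d$.

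Given a uniform $X\in\mathcal X$, use each of its column blocks $X'$ that lies in $\mathcal G$, and use $0$ for the others. A block that is used contributes $\|PX'\|_F^2/(c'\sqrt d)$ to the decrease. We have $\mathbb E\|PX'\|_F^2=(V-1)d_0$, and $\|PX'\|_F^2\le Vd_0$ always. Since $d_0=o(d)$ and $\Pr[X'\in\mathcal G]=1-o(1)$,
$$\mathbb E\,\Delta_K(-PX)\ge(1-o(1))\,V\sqrt d/c' .$$
By equation (6), the average ratio is at least $\sqrt2/c'-o(1)$, which exceeds $\alpha$ for large $V$. Together with equation (3), this proves equation (4).
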